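\documentclass[12pt,draftcls,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb}

\newtheorem{thm}{Theorem}[section]

\begin{document}
\sloppy

\title{A Short Counting Proof for an Index-based Algorithm for Constrained
Multi-armed Bandit Problems}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In the constrained multi-armed bandit model, a theorem of Chang states that
the index-based algorithm CAPT returns an $\epsilon$-optimal set of arms with
probability at least $1-2|A|Te^{-T/(16H(\epsilon))}$. Here $A$ is the set of
arms, $T$ is the horizon, and $H(\epsilon)$ is the complexity of the problem.
We give a short proof. A single misjudged arm caps the number of plays of
every arm in terms of the largest normalized sampling error. The caps must add
up to at least $T$, so that error must be large, and Hoeffding's inequality
completes the argument. The proof gives twice the stated exponent and needs
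only $T\geq|A|$ in place of $T\geq 2|A|$.
\end{abstract}

\section{Introduction}

Consider a player who chooses one arm at each time from a finite set $A$ with
$|A|\geq 2$. The $n$th play of arm $a$ reveals a reward $X_{a,n}$ and a cost
$Y_{a,n}$. All samples are independent. The rewards of $a$ share an unknown
distribution with mean $\mu_a$, and its costs share an unknown distribution
with mean $C_a$. For a known constant $C$, the feasible arms form the set
$A_f:=\{a\in A\mid C_a\leq C\}$, assumed nonempty, and the optimal value is
$\mu^*:=\max_{a\in A_f}\mu_a$. The constrained multi-armed bandit (CMAB)
problem asks for a feasible arm whose mean reward is $\mu^*$.

For the case of known $\mu^*$, Chang~\cite{chang} proposed the ``Constrained
Anytime Parameter-free Thresholding'' (CAPT) algorithm, which extends the APT
algorithm of Locatelli \emph{et al.}~\cite{locatelli}. The main result
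of~\cite{chang}, Theorem~3.1 there, bounds the probability that the output of
CAPT is wrong by more than a tolerance $\epsilon$.

The known proof shows that \emph{every arm is played often enough}. It fixes a
concentration event with a free parameter, finds a heavily played arm by the
pigeonhole principle, and goes back to the last play of that arm. There it
bounds one index from below and all indices from above, and solves for a lower
bound on each number of plays. These bounds are substituted back into the
concentration event, the parameter is tuned, and the possible mistakes are
excluded in turn, first for the rewards and then for the costs.

This note starts instead from a misjudged arm and shows that \emph{no arm is
played often}. The index of a misjudged arm is small throughout the run, so it
can be compared with the played arm at every step. Hence there is no heavily
played arm or special time to locate, no lower bound on the numbers of plays
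to derive, and no parameter to tune. One chain of inequalities shows that,
on every sample path where CAPT makes a mistake,
\[
T\leq (16R^2+4)H(\epsilon),
\]
where $R$ is the largest normalized sampling error. The tail of $R$ does not
depend on the algorithm and is bounded by Hoeffding's inequality.

Section~\ref{sec:algo} contains the complete proof. Section~\ref{sec:more},
which that proof does not use, records two consequences of the same argument.

\section{Related Works}

The closest works are~\cite{chang} and~\cite{locatelli}, and the proof
outlined above originates in the latter. The two facts about the index that we
use are also the basis of their proofs: the index is close to its noise-free
value, and the played arm has the smallest index. Katz-Samuels and
Scott~\cite{katz} extended APT to multi-dimensional arms. The recent analysis
of an APT subroutine by Mukherjee and Moharir~\cite{mukherjee} still follows
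the argument of~\cite{locatelli}.

Tao \emph{et al.}~\cite{tao} and Ouhamma \emph{et al.}~\cite{ouhamma} analyze
minimum-index rules through a common level. They estimate the times that the
indices need to reach the level, and separately bound the probability of a
mistake once it is reached. For the sampling rule of APT without tolerance,
\cite{ouhamma} obtains a better constant in the exponent than ours. That
result concerns a modified output, read at the time when the smallest index
peaks, whereas CAPT reads its output at time $T$.

Capping the number of plays of an arm by an index comparison is a classical
device; see Auer \emph{et al.}~\cite{auer}. Audibert \emph{et al.}~\cite{audi}
add such caps and compare the sum with the horizon. Jourdan
\emph{et al.}~\cite{jourdan} use a related count of the plays of under-sampled
arms for an APT-type rule in good arm identification. We claim none of these
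devices as new. Our contribution is the direct argument in which the misjudged
arm supplies all the caps.

\section{Constrained APT Algorithm}
\label{sec:algo}

\subsection{Algorithm}

Let $\bar X_{a,n}$ and $\bar Y_{a,n}$ be the averages of the first $n$ rewards
and the first $n$ costs of $a$. They are defined for every $n$, whether or not
$a$ is played $n$ times. (In~\cite{chang} the samples are numbered by time
rather than by play. The history has the same law under both conventions,
since each play yields a fresh draw from the chosen arm;
see~\cite[Section~4.6]{lattimore}.) Let $T_a(t)$ be the number of plays of $a$
in the first $t$ steps. For a tolerance $\epsilon>0$, put
\[
\gamma(x,y):=\min\bigl(|x-\mu^*|,\,|y-C|\bigr)+\epsilon .
\]
The index of $a$ after $t\geq|A|$ steps is
\[
K_a(t):=\gamma\bigl(\bar X_{a,T_a(t)},\bar Y_{a,T_a(t)}\bigr)\sqrt{T_a(t)} .
\]

\noindent\textbf{The CAPT algorithm of~\cite{chang}}
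\begin{itemize}
\item[1.] \textbf{Initialization:} Use the first $|A|$ steps to play every arm
once.
\item[2.] \textbf{Loop:} For $t=|A|,\dots,T-1$, play at step $t+1$ an arm that
minimizes $K_a(t)$, breaking ties in any way.
\item[3.] \textbf{Output:} Return $A_T^*(\epsilon)\cap A_T^f(\epsilon)$, where
\[
A_T^*(\epsilon):=\{a\mid \bar X_{a,T_a(T)}\geq\mu^*\},\qquad
A_T^f(\epsilon):=\{a\mid \bar Y_{a,T_a(T)}\leq C\}.
\]
\end{itemize}

\subsection{Asymptotic Optimality}

The gap of arm $a$ and the complexity of the problem are
\[
g_a:=\gamma(\mu_a,C_a),\qquad H(\epsilon):=\sum_{a\in A}g_a^{-2}.
\]
In the notation of~\cite{chang}, $g_a=\min(\Delta_a^\epsilon,\Phi_a^\epsilon)$.
For real $\kappa$, let
\[
A_*^\kappa:=\{a\mid\mu_a\geq\mu^*+\kappa\},\qquad
A_f^\kappa:=\{a\mid C_a\leq C+\kappa\}.
\]
Let $F$ be the event that at least one of the inclusions
\begin{equation}
\label{eq:incl}
A_*^{\epsilon}\subseteq A_T^*(\epsilon)\subseteq A_*^{-\epsilon},\qquad
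A_f^{-\epsilon}\subseteq A_T^f(\epsilon)\subseteq A_f^{\epsilon}
\end{equation}
fails. We call an arm that violates one of them \emph{misjudged}. For either
the reward or the cost of such an arm, the threshold ($\mu^*$ or $C$) lies
between the true mean and the final sample mean, endpoints included, and is at
distance at least $\epsilon$ from the true mean.

The second assertion below is the theorem of~\cite{chang}, where it is stated
for $T\geq2|A|$.

\begin{thm}
\label{thm:main}
Let all rewards and costs take values in $[0,1]$. For every $\epsilon>0$ and
$T\geq|A|$,
\begin{equation}
\label{eq:strong}
\Pr(F)\leq 4\sqrt e\,|A|T\,e^{-T/(8H(\epsilon))},
\end{equation}
and
\begin{equation}
\label{eq:chang}
\Pr\bigl\{A_*^{\epsilon}\cap A_f^{-\epsilon}\subseteq
A_T^*(\epsilon)\cap A_T^f(\epsilon)\subseteq
A_*^{-\epsilon}\cap A_f^{\epsilon}\bigr\}
\geq 1-2|A|T\,e^{-T/(16H(\epsilon))}.
\end{equation}
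\end{thm}

The only outside result in the proof is Hoeffding's inequality~\cite{hoeff}:
if $\bar Z_n$ is the average of $n$ independent $[0,1]$-valued variables with
mean $z$, then
\[
\Pr\{n(\bar Z_n-z)^2\geq s\}\leq 2e^{-2s}.
\]
This holds for every real $s$, trivially so for $s\leq0$. We remark that the
arXiv version of~\cite{chang} applies this two-sided bound without the
factor~$2$, so the argument there gives the prefactor $4|A|T$. The proof below
gives the stated prefactor $2|A|T$.

\begin{IEEEproof}
Define the sampling errors and their largest normalized value by
\[
D_{a,n}:=\max\bigl(|\bar X_{a,n}-\mu_a|,\,|\bar Y_{a,n}-C_a|\bigr),\qquad
R:=\max_{a\in A,\;1\leq n\leq T}\sqrt n\,D_{a,n}.
\]
Since $\gamma$ is $1$-Lipschitz in the maximum norm, $K_a(t)$ is always within
$R$ of $g_a\sqrt{T_a(t)}$.

Suppose that an arm $b$ is misjudged, and let $d$ be the distance from the
true mean in question to its threshold. Then
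$\epsilon\leq d\leq D_{b,T_b(T)}\leq1$. As $g_b\leq d+\epsilon$ and
$g_a\leq1+\epsilon$, we get
\begin{equation}
\label{eq:witness}
g_b\sqrt{T_b(T)}\leq2R\qquad\mbox{and}\qquad g_a\leq2\ \mbox{ for all }a\in A.
\end{equation}
Whenever the loop plays an arm $a$, say at step $t+1$, we therefore have
\[
g_a\sqrt{T_a(t)}\;\leq\;K_a(t)+R\;\leq\;K_b(t)+R\;\leq\;
g_b\sqrt{T_b(t)}+2R\;\leq\;4R .
\]
So the loop plays $a$ only while its count is at most $16R^2/g_a^2$, and every
arm ends with $T_a(T)\leq16R^2/g_a^2+1\leq(16R^2+4)/g_a^2$. Summing over $a$
shows that on $F$,
\begin{equation}
\label{eq:path}
T\leq(16R^2+4)H(\epsilon).
\end{equation}

Hoeffding's inequality and the union bound over the $2|A|T$ averages in $R$
give $\Pr\{R^2\geq s\}\leq4|A|Te^{-2s}$. By~\eqref{eq:path}, the choice
$s=T/(16H(\epsilon))-1/4$ yields~\eqref{eq:strong}. Finally,
$\sqrt e\leq|A|T$, so~\eqref{eq:strong} implies
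$\Pr(F)\leq\sqrt{\Pr(F)}\leq2|A|Te^{-T/(16H(\epsilon))}$. Outside $F$,
intersecting the two chains in~\eqref{eq:incl} gives the event
in~\eqref{eq:chang}.
\end{IEEEproof}

\section{Two Consequences}
\label{sec:more}

We keep the assumptions of Theorem~\ref{thm:main} in this section.

\subsection{Logarithmic Prefactor}

The bound for APT in~\cite{locatelli} has a prefactor that depends on $T$ only
through $\log T$, and its derivation is questioned in~\cite{chang}.
Because~\eqref{eq:path} holds path by path, any other tail bound for $R$ can be
inserted into it. The standard division of the sample sizes into dyadic blocks
shows that such a prefactor is valid for CAPT, with the exponent
of~\eqref{eq:chang}.

\begin{thm}
For every $\epsilon>0$ and $T\geq|A|$,
\[
\Pr(F)\leq6|A|\log_2(2T)\,e^{-T/(16H(\epsilon))}.
\]
\end{thm}

\begin{IEEEproof}
Let $S_n$ be the $n$th centered partial sum of one of the $2|A|$ sample
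sequences. The maximal form of Hoeffding's inequality~\cite[Section~2]{hoeff}
states that $\Pr\{\max_{n\leq N}|S_n|\geq x\}\leq2e^{-2x^2/N}$ for $x>0$. Let
$s>0$. If $S_n^2\geq sn$ for some $n$ with $2^j\leq n<2^{j+1}$, then
$\max_{n\leq2^{j+1}}|S_n|\geq\sqrt{s2^j}$, which has probability at most
$2e^{-s}$. At most $\log_2(2T)$ such blocks cover $\{1,\dots,T\}$. Hence
\[
\Pr\{R^2\geq s\}\leq4|A|\log_2(2T)\,e^{-s},
\]
and this is trivially true for $s\leq0$ as well. Now use~\eqref{eq:path} with
$s=T/(16H(\epsilon))-1/4$, and note that $4e^{1/4}<6$.
\end{IEEEproof}

\subsection{Retaining the Optimal Arms}

No feasible arm has mean reward above $\mu^*$, so the set
$A_*^{\epsilon}\cap A_f^{-\epsilon}$ is empty. Thus~\eqref{eq:chang} excludes
bad arms from the output but does not ensure that an optimal arm is in it. A
small change of the output step removes this limitation. Let $\epsilon\leq1$
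and return
\[
S_T':=\{a\mid\bar X_{a,T_a(T)}\geq\mu^*-\epsilon/2
\ \mbox{ and }\ \bar Y_{a,T_a(T)}\leq C+\epsilon/2\}.
\]
The proof of Theorem~\ref{thm:main} used the misjudged arm only
through~\eqref{eq:witness}, which holds for any arm $b$ with
$D_{b,T_b(T)}\geq g_b/2$. So, outside an event whose probability is at most
the right side of~\eqref{eq:strong}, every arm satisfies $D_{a,T_a(T)}<g_a/2$.
In that case each optimal feasible arm belongs to $S_T'$, because its gap is
$\epsilon$. An arm whose true mean is on the wrong side of a threshold by
$d\geq2\epsilon$ has sampling error less than
$(d+\epsilon)/2\leq d-\epsilon/2$, and so is not in $S_T'$. Therefore
\[
\{a\in A_f\mid\mu_a=\mu^*\}\subseteq S_T'\subseteq
A_*^{-2\epsilon}\cap A_f^{2\epsilon}
\]
with probability at least $1-4\sqrt e\,|A|Te^{-T/(8H(\epsilon))}$.

\section{Concluding Remark}

The finite-time bound for CAPT reduces to the deterministic
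inequality~\eqref{eq:path} and a union bound. With $m$ constraints, one takes
the minimum in $\gamma$ and the maximum in $D_{a,n}$ over $m+1$ coordinates,
and the same proof gives~\eqref{eq:strong} with $2(m+1)$ in place of~$4$. We
have not tried to optimize the constant $1/8$ in the exponent. Like the theorem
of~\cite{chang}, our results assume that $\mu^*$ is known, and they do not
cover the variant in~\cite{chang} that estimates it.

\end{document}
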